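# Dynamic Allocation Indices for Several Machines and Arbitrary Arrival Times

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Jobs with random processing times and linear delay costs are released at arbitrary times to $m$ machines, which may have different speeds. Jobs may be interrupted or moved without penalty. Suppose that the jobs are independent, identically distributed, and independent of the release times. It is shown that a policy based on dynamic allocation indices, rounded to powers of two and revised only downwards, has an expected cost at most $Cm$ times the minimum. Here $C$ is an absolute constant, and the minimum is taken over policies which know the release times in advance. No policy lacking this knowledge can improve on the order $m$. The upper bound extends to jobs whose distributions are within a bounded factor of one another.

*Keywords*: DYNAMIC ALLOCATION INDICES; STOCHASTIC SCHEDULING; PARALLEL MACHINES; PRIORITY QUEUES; WEIGHTED FLOW TIME; COMPETITIVE RATIO

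## 1. INTRODUCTION

*A scheduling problem with arrivals*

Jobs $1,\dots,n$ are released at times $0\le t_1\le\dots\le t_n$ to $m$ machines with speeds $v_1\ge\dots\ge v_m>0$. At any moment a machine handles at most one job, and a job occupies at most one machine. Interruptions and transfers are free. Job $j$ needs a random amount $S_j$ of work, and costs $c_j$ per unit time from its release to its completion. Its type, which determines $c_j$ and the distribution of $S_j$, becomes known on release. We wish to keep the expected total cost small without knowing when further jobs will come.

For one machine and no arrivals it is optimal to process a job with the largest *dynamic allocation index* (DAI); see Sevcik (1972) and Gittins (1979, Section 6). Index policies remain optimal under Poisson arrivals (Nash, 1973; Meilijson and Weiss, 1977). For several machines, exact results require special distributions (Weiss and Pinedo, 1980; Weber, 1982). In the discussion of Gittins's paper, Dempster asked for a theory covering several machines, general distributions and release dates. Gittins conjectured in reply that, where an index policy is optimal for several machines, it stays so when Poisson arrivals are admitted.

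Later work has mostly sought approximate optimality, along two lines. The first keeps strong assumptions on the arrivals. Glazebrook and Niño-Mora (2001) and Scully *et al.* (2020) bound the loss of index policies on several machines with Poisson input. Hong and Scully (2024) allow renewal input, with equal costs and identical machines. They show that at load $\rho$ the mean number of jobs under the DAI policy exceeds the minimum by at most a multiple of $(m-1)\log\{1/(1-\rho)\}$, plus a term depending on the interarrival distribution.

The second line allows arbitrary jobs at arbitrary times, and examines the ratio of a policy's cost to the least cost attainable with foresight. Even for known processing times the conclusions are discouraging. With two or more machines the ratio must grow at least logarithmically in $n$ for equal costs (Leonardi and Raz, 2007), and as a power of $n$ for unequal costs (Chekuri *et al.*, 2001). With unequal costs it is unbounded even on one machine (Bansal and Chan, 2009; and, for randomized policies, Lindermayr, 2026). Bounded ratios have been obtained by giving the policy faster machines (Becchetti *et al.*, 2006a), or by charging jobs from time zero rather than from release (Megow and Vredeveld, 2014). The closest precedent for our assumptions is Becchetti *et al.* (2006b), who combine arbitrary release times with random processing times, for one machine, equal costs and restricted families of distributions.

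The present paper shows that the unbounded ratios disappear when the jobs are drawn independently from a common population, however irregular their release times and whatever the population. Its aims are: (i) to prove that an index policy, the *staged DAI policy*, is then within a factor $Cm$ of optimal; and (ii) to prove that a factor of order $m$ is unavoidable. The first result appears to be new even for one machine and known processing times. It is a guarantee of approximate optimality only, with a large constant, and it does not decide Gittins's conjecture. The additive bounds quoted above are sharper in heavy traffic, where they apply.

The policy is defined in Section 2 and the theorems are stated in Section 3. Section 4 gives a lower bound on the cost of every policy. Section 5 contains the main step, a comparison of workloads, and Section 6 deduces (i). Section 7 proves (ii).

## 2. JOBS, INDICES AND STAGES

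A *job* is a Markov chain $x(0),x(1),\dots$ on a countable state space, $x(u)$ being its state after $u$ units of work. It is complete on reaching an absorbing state $\partial$. From any other state this happens after an almost surely finite number $S\ge1$ of units. The cost rate $c>0$ is determined by the state and does not change before completion. Work on a partly finished unit is retained, and the new state is observed when the unit is finished. The model includes known processing times, processing times with known distributions, and learning about a job as it proceeds.

All jobs have the same transition law, since the type may be recorded in the state. They are independent, and $E(c_jS_j)<\infty$. We call them *$\gamma$-homogeneous* if $P\{x_i(0)=x\}\le\gamma P\{x_j(0)=x\}$ for all $i,j,x$. The case $\gamma=1$ is that of identically distributed jobs. For any non-negative function $g$ of a job's path,

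$$\gamma^{-1}Eg(\text{job }1)\le Eg(\text{job }j)\le\gamma Eg(\text{job }1).\tag{1}$$

A *policy* may use randomization, the transitions observed so far, and the release times and initial states of all the jobs, including future ones. It is *on-line* if it is told nothing about the realized future arrivals, not even their number. The expected total cost of a policy $\pi$ is $\Phi(\pi)$.

For linear delay costs the DAI of an uncompleted job in state $x$ is

$$\nu(x)=\sup_{\tau>0}\frac{cP_x(S\le\tau)}{E_x\min(\tau,S)},\tag{2}$$

where $\tau$ ranges over integer-valued stopping times (Gittins, 1979, Section 6). Thus $0<\nu(x)\le c$. The following lemma is a familiar undiscounted form of Gittins's characterization of the index.

*Lemma 1.* Let $\lambda>0$, and let $\tau\ge0$ be the number of units until the job is complete or has DAI less than $\lambda$. Then, for $x\ne\partial$,

$$\lambda E_x\tau\le cP_x(S=\tau)\le\nu(x)E_x\tau.\tag{3}$$

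*Proof.* The right-hand inequality follows from (2). For the other, put $V(\partial)=c$ and

$$V(x)=\sup_{\sigma\ge0}E_x\{c1(S\le\sigma)-\lambda\min(\sigma,S)\}.$$

Then $0\le V\le c$, and the supremum over $\sigma>0$ is $E_xV(x(1))-\lambda$. If $\nu(x)<\lambda$ this is at most zero, so $V(x)=0$. If $\nu(x)\ge\lambda$ it is non-negative, since a stopping time whose ratio in (2) exceeds $\lambda-\epsilon$ earns at least $-\epsilon c/(\lambda-\epsilon)$; it then equals $V(x)$. Hence $V(x(u))-\lambda u$, stopped at $\tau$, is a martingale, and $cP_x(S=\tau)-\lambda E_x\tau=V(x)\ge0$. ∎

Let $k(x)$ be the integer, of either sign, for which $2^{-k(x)}\le\nu(x)<2^{1-k(x)}$. The *level* of a job is the largest value of $k(x)$ among the states it has visited so far. The level of a unit of work is the level of the job when that unit starts. The units of level $k$ form the job's *stage* $k$, which ends at completion or when the DAI falls below $2^{-k}$. A stage is the rounded counterpart of one step of forwards induction, and $2^{-k}$ is a rounded form of the prevailing charge of Weber (1992).

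Write $X^k$ for the number of units of level $k$, $S^k$ for the number of level at most $k$, and $\ell$ for the level of the last unit. A unit of level $k$ is assigned the *mass* $2^{-k}$.

*Corollary 1.* Conditionally on the initial state, or on the history up to the start of stage $k$,

$$cP(\ell=k)\le2^{1-k}EX^k.\tag{4}$$

*Corollary 2.* Given the history of an uncompleted job, the expected mass of its outstanding work is at most $c$.

*Proof.* Apply (3) with $\lambda=2^{-k}$. The right-hand inequality gives (4). The left-hand inequality bounds the expected mass of a stage, or of what remains of it, by $c$ times the probability of completion in that stage. These probabilities sum to one. ∎

The *staged DAI policy* acts as follows whenever a job is released or a unit is finished. It lists the jobs present in increasing order of level. Within a level, jobs whose current stage has already received some processing come first, and remaining ties are broken by job number. The $i$th job on the list is assigned to the $i$th fastest machine, for $i\le m$.

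This policy is on-line and needs no knowledge of the frequencies of the various types. A new stage of level $k$ is begun only when all those already begun at that level are being processed. Hence *at most $m$ jobs are ever part way through a stage of any given level*.

## 3. THE MAIN THEOREMS

**The Staged DAI Theorem.** *For each $\gamma\ge1$ there is a constant $C(\gamma)$ with the following property. For any $m$ machines, any fixed release times, and any independent $\gamma$-homogeneous jobs, the staged DAI policy $\pi^*$ satisfies*

$$\Phi(\pi^*)\le C(\gamma)\,m\,\Phi(\pi)$$

*for every policy $\pi$.*

**The Sharpness Theorem.** *For each $m$ there is a distribution of job types, with unit cost rates and with processing times known on release, having the following property. Let jobs be drawn independently from this distribution and processed on $m$ machines of unit speed. Then for every on-line policy $\pi'$ there is a finite sequence of release times for which*

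$$\Phi(\pi')\ge\frac m{40}\inf_\pi\Phi(\pi).$$

Random release times which are independent of the jobs are covered by conditioning. They need not be stationary, and no condition on the load is required.

For an unending stream, the first theorem may be applied to the jobs released before a time $T$, with $\pi$ simulating the later ones. The expected cost incurred by $\pi^*$ up to $T$ is therefore at most $C(\gamma)m$ times the expected cost of those jobs under $\pi$. Some assumption such as homogeneity is necessary, by the lower bounds quoted in Section 1.

It may help to see why homogeneity matters. An index policy can be made to look foolish by arranging that a valuable job is almost finished just as a long run of more urgent work begins. If types are drawn at random, however, the valuable job is as likely to occupy any one position within the run as any one position before it. There it causes trouble for every policy.

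To make this precise we measure the distance between two arrivals by the capacity left unused between them. The losses of the staged policy come from pairs of arrivals separated by about $m$ job lengths or less. Unavoidable losses come from pairs separated by a fraction of one job length. For any $n$ points on a line, the first number of pairs is at most of order $m$ times the sum of the second and $n$.

## 4. COMPARISON WITH A SINGLE FAST MACHINE

Put $v=v_1+\dots+v_m$. Call work of level at most $k$ simply *$k$-work*, so that job $j$ brings an amount $S_j^k$ of it. Under a given policy let $W^k(t)$ be the $k$-work released but not done by time $t$. This is defined by the whole paths of the jobs, and need not be known to the policy. Since $\sum_{k\ge l}2^{-k}=2^{1-l}$, the outstanding mass at time $t$ is

$$\tfrac12\sum_k2^{-k}W^k(t).\tag{5}$$

Let $L^k(t)$ be the workload of a single machine of speed $v$ which receives only the $k$-work, and is never idle while any remains. We call this the *pooled machine*. Workloads are taken to be right-continuous, and integrals without limits are over $t\ge0$.

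Under every policy $W^k\ge L^k$. Corollary 2 and (5) therefore give the first of the bounds

$$\Phi(\pi)\ge\tfrac12\sum_k2^{-k}E\!\int\!L^k\,dt,\qquad\Phi(\pi)\ge\frac{nE(c_1S_1)}{\gamma v}.\tag{6}$$

The second holds because job $j$ is present for a time at least $S_j/v$. Expressing cost through the workloads at all index levels is an established device (Bertsimas and Niño-Mora, 1996; Scully *et al.*, 2020).

We also need some identities for the pooled machine. Fix $k$ and omit it from the notation. Let $I(t)$ be the capacity left unused up to time $t$. Let $L_j^-$ be the workload found by job $j$, simultaneous releases being taken in numerical order. For $j<i$ put

$$d(j,i)=\max_{j\le l\le i}\Big\{v(t_l-t_j)-\sum_{j<h<l}S_h\Big\}.\tag{7}$$

If the pooled machine always serves the latest arrival, $d(j,i)$ is the capacity which jobs $j+1,\dots,i-1$ leave free between $t_j$ and $t_i$. Job $j$ has first claim on that capacity, followed by its predecessors. Thus

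$$L_i^-=\sum_{j<i}\{S_j-d(j,i)\}^+,\qquad I(t_i)-I(t_j)=\{d(j,i)-L_j^--S_j\}^+.\tag{8}$$

Note that $d(j,i)$ is independent of job $j$, and is non-increasing in $k$.

Balancing the increases and decreases of $\frac12L^2$ gives $v\int L\,dt=\sum_j(L_j^-S_j+\frac12S_j^2)$. Write $\mu=ES_1$, that is $\mu^k=ES_1^k$. Since $S_j$ is independent of $L_j^-$,

$$\mu\sum_jEL_j^-\le\gamma vE\!\int\!L\,dt.\tag{9}$$

## 5. THE WORKLOAD AT ONE LEVEL

Each job is given a *nominal size* $Z^k$ at each level. Put $Y^k=\max(S^k,c2^k)$ if $\ell=k$, and $Y^k=S^k$ otherwise. If $Y^k=0$ let $Z^k=0$. Otherwise let $Z^k$ be the least of $1,2,4,\dots$ which is at least $Y^k$. Then $Y^k\le Z^k\le2Y^k$.

*Lemma 2.* $\sum_k2^{-k}E(Z^k)^2\le24E(cS)$.

*Proof.* Condition on the initial state. We have $(S^k)^2\le2\sum_{u=1}^S(S^k-u+1)^+$. Also $\sum_k2^{-k}(S^k-u+1)^+$ is twice the mass outstanding when unit $u$ starts. By Corollary 2, therefore, $\sum_k2^{-k}E(S^k)^2\le4cES$. By (4), $\sum_kc^22^kP(\ell=k)\le2cES$. The result follows from $(Z^k)^2\le4(S^k)^2+4c^24^k1(\ell=k)$. ∎

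For the rest of this section the staged policy is used, and $k$ is fixed and omitted. Thus $S_j$ means $S_j^k$ and "work" means $k$-work.

Call a machine *slack* when it is not doing such work, and let $J(t)$ be the total slack capacity up to time $t$. Then

$$D(t)=W(t)-L(t)=J(t)-I(t)$$

is continuous and non-negative. Whenever there is a slack machine, every job with work outstanding is being processed, on a machine at least as fast as each slack one. So $J$ increases by at most $mS_j$ while job $j$ has work outstanding.

Call job $j$ *recent* at time $t$ if $t_j\le t$ and $J(t)-J(t_j)\le mZ_j$. Every job with work outstanding is recent. Let $M(t)$ be the sum of the $m$ largest nominal sizes of the recent jobs, or of all of them if there are fewer than $m$. Finally, put

$$U=\sum_{j<i}E\big[Z_j1\{d(j,i)\le Z_j/8\}\big].$$

From now on $C$ denotes a number depending only on $\gamma$, not always the same.

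*Lemma 3.*

$$E\!\int\!W\,dt+E\!\int\!M\,dt\le CmB,\qquad\text{where}\quad B=E\!\int\!L\,dt+\frac{nEZ_1^2+\mu U}{v}.\tag{10}$$

*Proof.* Let $\theta$ be a positive integer, to be chosen at the end. Until then the constants $C$ do not depend on $\theta$.

*Step 1: reduction to recent jobs.* The difference $D$ increases only while some machine is slack. If no machine has been slack before time $t$, then $D(t)=0$. Otherwise let $\sigma$ be the supremum of the times before $t$ at which a machine is slack. Just before $\sigma$ fewer than $m$ jobs have work outstanding, and they are all recent at $t$ because $J(t)=J(\sigma)$. Hence $D(t)\le D(\sigma)\le W(\sigma-)\le M(t)$, and

$$W\le L+M.\tag{11}$$

(Looking back to the last slack time is standard; see Leonardi and Raz, 2007.)

Let $s_j$ be the first time, not before $t_j$, at which $W\le\theta mZ_j$. For $z=1,2,4,\dots$ put

$$f_z(t)=\min\big[m,\ \#\{j:Z_j=z,\ s_j\le t,\ j\text{ is recent at }t\}\big].$$

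A recent job with $s_j>t$ has $Z_j<W(t)/(\theta m)$. Consequently

$$M\le W/\theta+\sum_zzf_z.\tag{12}$$

In Steps 2–4 we fix $z$ and put $q=P(Z_1=z)$. We may suppose $q>0$, since otherwise $f_z=0$ almost surely.

*Step 2: from time to arrivals.* Let $n_z$ be the number of jobs with $Z_j=z$. Each is counted in $f_z$ during a single closed interval, possibly empty, which starts at $s_j$. The sets $\{t:f_z(t)\ge a\}$, $a=1,\dots,m$, thus consist altogether of at most $n_z$ intervals, each starting at one of these times $s_j$. For any such interval $[\alpha,\beta]$ we have $W(\alpha)\le\theta mz$, and

$$v(\beta-\alpha)=J(\beta)-J(\alpha)+W(\alpha)-W(\beta)+\sum_{\alpha<t_i\le\beta}S_i.$$

By the definition of a recent job, $\int f_z\,dJ\le mzn_z$. Summing over the intervals gives

$$v\!\int\!f_z\,dt\le(\theta+1)mzn_z+\sum_iS_if_z(t_i-).$$

Now $f_z(t_i-)$ depends only on jobs released before $t_i$, and so is independent of $S_i$. By (1),

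$$vE\!\int\!f_z\,dt\le C\theta mznq+C\mu\sum_iEf_z(t_i-).\tag{13}$$

*Step 3: from the real machines to the pooled machine.* Let $W_j^-$ be the workload found by job $j$ in the real system. Call $j$ *high* if $W_j^->\theta mz$, and let $H$ be the number of high jobs. Whether $j$ is high depends only on jobs $1,\dots,j-1$.

A high job raises $(W-\theta mz)^+$ by $S_j$. This quantity eventually returns to zero, and falls at a rate of at most $v$. Therefore

$$\mu EH\le\gamma E\sum_{j\text{ high}}S_j\le\gamma vE\!\int\!1(W>\theta mz)\,dt.\tag{14}$$

Write $I_i=I(t_i)$ and $J_i=J(t_i)$. Suppose $j<i$ and $J_i-J_j\le mz$. If $j$ is not high then $D(t_j)\le W_j^-\le\theta mz$, so that

$$I_i-I_j=J_i-J_j+D(t_j)-D(t_i)\le(\theta+1)mz.$$

Let $N=\lceil m/q\rceil$, so that $m\le qN\le2m$. We claim that

$$f_z(t_i-)\le\sum_{j:\,0<i-j\le N}\{1(Z_j=z)+q\}\big[1(j\text{ high})+1\{I_i-I_j\le(\theta+1)mz\}\big].\tag{15}$$

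Every job counted on the left has $j<i$ and $J_i-J_j\le mz$. If all of them have $i-j\le N$, the terms $1(Z_j=z)$ suffice. If not, all the $N$ jobs preceding $i$ satisfy $J_i-J_j\le mz$, and the terms in $q$ contribute at least $qN\ge m$. This proves (15).

Next replace job $j$ by an independent copy of itself. On the event that the original job has $Z_j=z$, and hence $S_j\le z$, the second identity in (8) shows that $I_i-I_j$ increases by at most $z$. The new sequence of jobs has the original distribution and is independent of the original $Z_j$. Thus

$$P\{Z_j=z,\ I_i-I_j\le(\theta+1)mz\}\le\gamma qP\{I_i-I_j\le(\theta+2)mz\}.$$

Let $\Pi$ be the number of pairs with $0<i-j\le N$ and $I_i-I_j\le(\theta+2)mz$. Sum (15) over $i$, using the independence of $Z_j$ and the event that $j$ is high. The result is

$$\sum_iEf_z(t_i-)\le CmEH+CqE\Pi.\tag{16}$$

*Step 4: counting pairs.* Place job $i$ at the point $16I_i/z+qi$ of the real line, and let $p_h$ be the number of points in $[h,h+1)$, for integer $h$. A pair counted in $\Pi$ is separated by at most $w=(16\theta+34)m$. By the Cauchy–Schwarz inequality,

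$$\Pi\le\sum_{e=0}^w\sum_hp_hp_{h+e}\le(w+1)\sum_hp_h^2=(w+1)(n+2\Pi_0),$$

where $\Pi_0$ is the number of pairs $j<i$ lying in the same unit interval. (For inequalities of this kind see Alon and Yuster, 1995.)

A pair counted in $\Pi_0$ has $i-j<1/q$ and $I_i-I_j<z/16$. By (8), either $L_j^-+S_j>z/16$ or $d(j,i)\le z/8$. Each $j$ is the first member of fewer than $1/q$ such pairs. Hence

$$q\Pi_0\le\#\{j:L_j^-+S_j>z/16\}+q\,\#\{(j,i):j<i,\ d(j,i)\le z/8\}.$$

Since $d(j,i)$ is independent of job $j$, and $q\le\gamma P(Z_j=z)$, it follows that

$$qE\Pi\le C\theta m\Big[nq+\sum_jP(L_j^-+S_j>z/16)+\sum_{j<i}P\{Z_j=z,\ d(j,i)\le z/8\}\Big].\tag{17}$$

*Step 5: summation over sizes.* Substitute (16), (14) and (17) in (13), multiply by $z/v$, and sum over $z$. The powers of two which are less than $y$ sum to at most $2y$. We obtain

$$E\!\int\!\sum_zzf_z\,dt\le\frac C\theta E\!\int\!W\,dt+\frac{C\theta m}v\Big\{nEZ_1^2+n\mu EZ_1+\mu\sum_jE(L_j^-+S_j)+\mu U\Big\}.$$

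By (9), (1) and the inequality $\mu\le EZ_1$, the last term is at most $C\theta mB$. Then (12) gives

$$E\!\int\!M\,dt\le\frac C\theta E\!\int\!W\,dt+C\theta mB.$$

Choose $\theta$, depending only on $\gamma$, so that the first coefficient is at most $\frac12$. Now $E\int W\,dt$ is finite, since $\int W\,dt\le(\sum_jS_j)^2/v_1$ and the second moments are finite by Lemma 2. We may therefore combine the last display with (11) and absorb the term in $W$. This gives (10). ∎

## 6. THE COST OF THE STAGED POLICY

We now restore the superscript $k$. The quantities $U^k$ cannot be dealt with one level at a time, because a job's last stage may be much shorter than $c2^k$. The next lemma deals with their sum.

*Lemma 4.*

$$\sum_k2^{-k}\mu^kU^k\le7\gamma v\sum_k2^{-k}E\!\int\!L^k\,dt.$$

*Proof.* Fix $j<i$. Condition on the other jobs and on the initial state of job $j$, and drop the subscript $j$. Then $c$ and the numbers $d^k=d^k(j,i)$ are fixed, and $d^k$ is non-increasing in $k$. We show that

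$$\sum_k2^{-k}\mu^kE[Z^k1(d^k\le Z^k/8)]\le7\sum_k2^{-k}\mu^kE(S^k-d^k)^+.\tag{18}$$

Levels below the job's initial level contribute nothing, and may be disregarded.

If $Y^k=S^k$ and $d^k\le Z^k/8$, then $Z^k\le3(S^k-d^k)^+$. If $Y^k\ne S^k$, then $k=\ell$ and $Z^k\le2c2^k$. Terms of this second kind contribute at most $2cE\phi(\ell)$ to the left side of (18), where

$$\phi(k)=\mu^k1(d^k\le c2^k/4).$$

The function $\phi$ is non-decreasing. Suppose $\phi(l)>0$, so that $d^k\le c2^l/4$ for all $k\ge l$. Restricting attention to the event $\ell\ge l$, and then using (4), we find

$$\sum_{k\ge l}2^{-k}E(S^k-d^k)^+\ge2\sum_{k\ge l}2^{-k}EX^k-\tfrac12cP(\ell\ge l)\ge\tfrac12cP(\ell\ge l).$$

For each $y>0$ apply this to the least $l$ with $\phi(l)>y$, if there is one, and integrate over $y$. This gives

$$cE\phi(\ell)\le2\sum_k2^{-k}\phi(k)E(S^k-d^k)^+.$$

Since $\phi(k)\le\mu^k$, inequality (18) follows.

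Remove the conditioning and sum over $j<i$. By (8) the right side becomes $7\sum_k2^{-k}\mu^k\sum_iE(L_i^k)^-$, where $(L_i^k)^-$ is the pooled $k$-work found by job $i$. Now apply (9). ∎

*Proof of the Staged DAI Theorem.* Divide each job's stay at the moment when processing of its last stage begins.

For the earlier part, let $b_j^k$ be the time at which processing of stage $k$ of job $j$ begins. If there is no such stage put $b_j^k=t_j$. Applying (4) conditionally on the history at that time gives

$$E\{c_j(b_j^k-t_j)1(\ell_j=k)\}\le2E\{2^{-k}X_j^k(b_j^k-t_j)\}.$$

The mass $2^{-k}X_j^k$ is outstanding throughout $[t_j,b_j^k)$. On summing over $j$ and $k$ and using (5), we see that the earlier parts cost at most $\sum_k2^{-k}E\int W^k\,dt$.

For the later part, recall that at any time at most $m$ jobs are part way through a last stage of level $k$. Each has $k$-work outstanding, and so is recent at level $k$. Each also satisfies $c\le2^{-k}Z^k$. The later parts therefore cost at most $\sum_k2^{-k}E\int M^k\,dt$.

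Adding the two parts and applying Lemma 3, followed by Lemmas 2 and 4, we have

$$\Phi(\pi^*)\le Cm\Big\{\sum_k2^{-k}E\!\int\!L^k\,dt+\frac{nE(c_1S_1)}v\Big\}.$$

The theorem now follows from (6). ∎

## 7. AN ARRIVAL STREAM WITH PAUSES

This section proves the Sharpness Theorem. Short jobs will keep all the machines occupied, apart from occasional pauses in the stream. A policy which foresees a pause can, in effect, give its whole capacity to one long job, by postponing short jobs beforehand. An on-line policy can use the pause only by keeping about $m$ long jobs in stock. It will need a separate stock for each of $m$ lengths of pause.

*The stream*

Put $G=16m$ and

$$\alpha_b=G^{-b}\quad(1\le b\le m+1),\qquad g_b=G^{2b},\quad a_b=mg_b\quad(1\le b\le m).$$

Let $T>a_m$ be a large integer. A job is of type $b$, with processing time $a_b$, with probability $\alpha_b/(2mT)$, for $1\le b\le m$. These are the *long* jobs. Otherwise it is of type 0, with processing time 1.

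Releases occur in *rounds* of length $T$, with $m$ jobs released at the start of each time unit. After each round, independently of everything else, there is a pause of length $g_b$ with probability $\alpha_b$ $(1\le b\le m)$, and releases cease for good with probability $\alpha_{m+1}$. Otherwise the next round starts at once. The expected number of rounds is $R=1/\alpha_{m+1}$. Expectations in this section include the randomness of the release times.

*The cost of an on-line policy*

We may suppose that the expected cost is finite. Let $y_b$ be the sum of $\min(1,\text{remaining work})$ over the jobs of type $b$ which are present. Let $R\bar y_b$ be the expected sum of the values of $y_b$ at the ends of the rounds. For an on-line policy, the value at the end of a round is independent of the choice of what follows that round.

During a round, $\sum_by_b$ rises by $m$ at the start of each time unit and falls at a rate of at most $m$. The number of jobs present therefore never drops below the value which this sum had just before the round. With probability at least $\frac12$ a round is followed immediately by another. Hence the expected cost is at least

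$$\tfrac12TR\sum_{b=0}^m\bar y_b.\tag{19}$$

Fix $b\ge1$. The expected amount of type $b$ work is $\frac12R\alpha_ba_b$, and all of it must be done. We bound the expected amounts done at the various opportunities.

(a) In pauses of length $g_b$ the amount is at most $R\alpha_bg_b\bar y_b$.

(b) In shorter pauses it is at most their capacity, $R\sum_{e<b}\alpha_ea_e\le2R\alpha_ba_b/G$.

(c) In longer pauses, and after releases cease, it is at most $Ra_b\bar y_b\sum_{e>b}\alpha_e\le2R\alpha_ba_b\bar y_b/G$.

(d) The capacity of the rounds equals the total number of jobs. The work done on long jobs during rounds is therefore at most the number of long jobs plus the type 0 work done outside rounds. Its expectation is at most $R(1+2\bar y_0)/G$.

Adding these and dividing by $R\alpha_ba_b$, where $\alpha_ba_b\ge mG$, gives

$$\frac12\le\frac{\bar y_b}m+\frac2G+\frac{2\bar y_b}G+\frac{1+2\bar y_0}{mG^2}.$$

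If $\bar y_0\le m^2$, this implies $\bar y_b\ge m/4$ for every $b\ge1$. So in any case $\sum_b\bar y_b\ge m^2/4$, and by (19) the expected cost is at least $TRm^2/8$.

*The cost with foresight*

Consider the policy which processes type 0 jobs on release and leaves long jobs waiting, with one exception. Suppose a round is to be followed by a pause of length $g_b$, and a type $b$ job from an earlier round is waiting. That job is given one machine for the last $(m-1)g_b$ time units of the round and for the pause, which completes it. At most $(m-1)g_b$ type 0 jobs are displaced, and the other machines complete them during the pause. When releases cease, the remaining jobs are processed in any order.

Let $Q$ be the number of type $b$ jobs waiting at the start of a round. Over the round and any ensuing pause it changes to $Q'=Q+\xi-\eta$. Here $\xi$ is binomial with mean $\alpha_b/2$, and $\eta$ indicates that $Q>0$ and a pause of length $g_b$ follows. Thus

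$$E(Q'^2-Q^2\mid Q)\le-\alpha_bQ+2\alpha_b.$$

Initially $Q=0$. Summing over the rounds shows that the expected sum of the values of $Q$ is at most $2R$.

It follows that long jobs cost at most $TR(2m+1)$ during rounds, including the rounds in which they arrive. Undisplaced type 0 jobs cost at most $TRm$, and displaced ones at most $Ra_m^2$.

If there are $\Lambda$ long jobs and $r$ rounds, the cost of long jobs outside rounds is at most $a_m(\Lambda r+\Lambda^2)$. Its expectation is bounded as $T$ increases, since $r$ is geometric and the number of long jobs in a round is binomial with mean less than one.

For a sufficiently large $T$, depending only on $m$, the expected cost of this policy is therefore at most $5TRm$. The ratio of the two expected costs is at least $m/40$. It must then be at least $m/40$ for some realization of the release times, which proves the theorem. ∎

## 8. POSSIBLE FURTHER DEVELOPMENTS

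The two theorems determine, up to a constant factor, the worst-case price of not knowing the release times when jobs are drawn independently from a common population. Three questions remain.

(i) The staged policy rounds the index and ignores increases in it. Rounding, with the tie-breaking rule, limits the number of partly finished stages. Ignoring increases ensures that all $k$-work enters the system at release times. Whether the unmodified DAI policy satisfies the same bound is not settled here.

(ii) The stream of Section 7 has pauses on $m$ widely separated time scales. For Poisson arrivals on identical machines it may be that the factor $m$ can be removed. This would be a natural approximate form of Gittins's conjecture. It would also be useful to have a realistic value for the constant, even when $m=1$.

(iii) Independence between jobs is used in (9) and throughout Sections 5 and 6. It would be interesting to know whether the result holds when a fixed list of jobs is assigned to the release times in random order.

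## REFERENCES

ALON, N. and YUSTER, R. (1995). The 123 theorem and its extensions. *J. Combin. Theory* A, **72**, 322–331.

BANSAL, N. and CHAN, H.-L. (2009). Weighted flow time does not admit $O(1)$-competitive algorithms. *Proc. 20th ACM–SIAM Symp. on Discrete Algorithms*.

BECCHETTI, L., LEONARDI, S., MARCHETTI-SPACCAMELA, A. and PRUHS, K. (2006a). Online weighted flow time and deadline scheduling. *J. Discrete Algorithms*, **4**, 339–352.

BECCHETTI, L., LEONARDI, S., MARCHETTI-SPACCAMELA, A., SCHÄFER, G. and VREDEVELD, T. (2006b). Average-case and smoothed competitive analysis of the multilevel feedback algorithm. *Math. Oper. Res.*, **31**, 85–108.

BERTSIMAS, D. and NIÑO-MORA, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.*, **21**, 257–306.

CHEKURI, C., KHANNA, S. and ZHU, A. (2001). Algorithms for minimizing weighted flow time. *Proc. 33rd ACM Symp. on Theory of Computing*.

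GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices (with Discussion). *J. R. Statist. Soc.* B, **41**, 148–177.

GLAZEBROOK, K. D. and NIÑO-MORA, J. (2001). Parallel scheduling of multiclass M/M/m queues: approximate and heavy-traffic optimization of achievable performance. *Oper. Res.*, **49**, 609–623.

HONG, Y. and SCULLY, Z. (2024). Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.

LEONARDI, S. and RAZ, D. (2007). Approximating total flow time on parallel machines. *J. Comput. System Sci.*, **73**, 875–891.

LINDERMAYR, A. (2026). Weighted flow time does not admit constant-competitive randomized algorithms. arXiv:2611.30319.

MEGOW, N. and VREDEVELD, T. (2014). A tight 2-approximation for preemptive stochastic scheduling. *Math. Oper. Res.*, **39**, 1297–1310.

MEILIJSON, I. and WEISS, G. (1977). Multiple feedback at a single server station. *Stoch. Proc. Applic.*, **5**, 195–205.

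NASH, P. (1973). Optimal allocation of resources between research projects. Ph.D. Thesis, Cambridge University.

SCULLY, Z., GROSOF, I. and HARCHOL-BALTER, M. (2020). The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.*, **4**, No. 3.

SEVCIK, K. C. (1972). The use of service-time distributions in scheduling. Technical Report CSRG-14, University of Toronto.

WEBER, R. R. (1982). Scheduling jobs with stochastic processing requirements on parallel machines to minimize makespan or flowtime. *J. Appl. Prob.*, **19**, 167–182.

—— (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Prob.*, **2**, 1024–1033.

WEISS, G. and PINEDO, M. (1980). Scheduling tasks with exponential service times on non-identical processors to minimize various cost functions. *J. Appl. Prob.*, **17**, 187–202.
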